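# Minimax Number of Overshoots in Parallel Search for the Maximum of a Unimodal Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic algorithm with $p$ processors searches $(0,\infty)$ for the maximizer $s$ of a unimodal function. We call an evaluation to the right of $s$ an *overshoot*, and ask how many overshoots a search with an asymptotically minimal number of rounds must make in the worst case. We find the leading term for every $p$. For even $p$ it is half of the available evaluations. For odd $p$ it is more than half, and for $p=1$ the share is $(5+\sqrt5)/10\approx0.724$. We also charge $1$ per round and $\gamma$ per overshoot, and prove an explicit lower bound on the leading term of the minimax cost. The bound is attained for even $p$ at every $\gamma\ge0$, and for odd $p$ at every $\gamma\ge5$. For $p=1$ it is attained if and only if $\gamma=0$ or $\gamma\ge1$.

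**Keywords:** Minimax Analysis, Overshoot, Asymmetric Costs, Fibonacci Search, Parallel Algorithm, Unbounded Search, Unimodal Function

## 1. Introduction and Problem Statement

When the best value of a design parameter is found by experiment, trials above that value are often more harmful than trials below it. Too small a dose is ineffective, whereas too large a dose may be toxic. Verkhovsky [1] motivates parallel search on an unbounded interval by drug design and observes that experiments can be fatal. His analysis, however, counts only rounds. In this paper we also count the experiments made beyond the optimum.

On a finite interval, the minimax sequential search is due to Kiefer [2], and the minimax parallel search to Avriel and Wilde [3] and Karp and Miranker [4]. Versions without a fixed horizon are studied in [5,6], and search from a prescribed first point in [7]. The algorithm of [1] first *scans* for a finite interval containing the maximizer and then *detects* the maximizer inside it. Its two modes take about equally long. Faster scanning, as in [8,9], makes the first mode asymptotically negligible. None of these works distinguishes the two sides of the maximizer by cost.

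Direction-dependent costs are well understood for binary search [10–12]. If low and high guesses cost $\alpha$ and $\beta$, the minimax cost for $n$ positions is asymptotically $\ln n/\ln(1/x)$, where $x^\alpha+x^\beta=1$. There, each guess immediately reveals its side. In unimodal search the side of the best point so far is unknown, and this point is reused in later comparisons. This reuse is the source of the new effects below.

**Definition 1.1.** A function $f$ on $(0,\infty)$ is *unimodal* with maximizer $s>0$ if it increases strictly on $(0,s]$ and decreases strictly on $[s,\infty)$. An *algorithm* is deterministic, makes at most $p$ exact evaluations (*probes*) per round, and ends by naming an open interval of length at most $1$ that contains $s$. An *overshoot* is a probe at a point greater than $s$.

Put $r=\lceil p/2\rceil$ and

$$
(\lambda,\omega)=\begin{cases}(r+1,\ r), & p \text{ even},\\[1mm] \left(\dfrac{r+\sqrt{r^2+4r}}2,\ \ r+\dfrac{r-2}{\lambda+2}\right), & p\text{ odd}.\end{cases}\tag{1.1}
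$$

Here $\lambda$ is the classical optimal reduction factor per round [3,4].

**Definition 1.2.** For a given algorithm, $M(n)$ and $K(n)$ are the worst-case numbers of rounds and of overshoots over all functions with $s\le n$. The algorithm is not told $n$. It is *fastest* if $M(n)\le(1+o(1))\log_\lambda n$.

**Theorem 1.1.** Fix $p\ge1$. Every fastest algorithm has $K(n)\ge(\omega-o(1))\log_\lambda n$. Some fastest algorithm has $K(n)\le(\omega+o(1))\log_\lambda n$.

**Table 1.1. Unavoidable overshoots of a fastest search.**

| $p$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| per round, $\omega$ | 0.724 | 1 | 2 | 2 | 3.173 | 3 | 4.293 |
| share, $\omega/p$ | 0.724 | 0.5 | 0.667 | 0.5 | 0.635 | 0.5 | 0.613 |

For comparison, Fibonacci search overshoots on almost every probe when $s$ is near the left end of its interval.

**Definition 1.3.** At *price* $\gamma\ge0$, the cost of a search is its number of rounds plus $\gamma$ times its number of overshoots. We write $h(\gamma)=h_p(\gamma)$ for the least constant such that some algorithm has cost at most $(h(\gamma)+o(1))\ln n$ whenever $s\le n$.

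Throughout, $S=1+y^2+\dots+y^{2r-2}$. Let

$$
F(x,y)=\begin{cases}x(S+y^{2r}),&p\text{ even},\\ xS(1+xy^{2r}),&p\text{ odd},\end{cases}\tag{1.2}
$$

and let $h_F(\gamma)=1/\ln(1/x)$, where $x\in(0,1)$ is the unique root of $F(x,x^\gamma)=1$.

**Theorem 1.2.** For all $p\ge1$ and $\gamma\ge0$ we have $h(\gamma)\ge h_F(\gamma)$. Moreover:

1) if $p$ is even, equality holds for all $\gamma$;

2) if $p=1$, equality holds if and only if $\gamma=0$ or $\gamma\ge1$;

3) if $p\ge3$ is odd, equality holds for $\gamma=0$ and for $\gamma\ge5$, and fails for all sufficiently small $\gamma>0$.

For $p=1$ the equation is $x+x^{2(1+\gamma)}=1$. Thus unimodal search is at least as costly as binary search with the cost of a high guess doubled. The leading terms agree, except when an overshooting probe costs strictly between one and two times as much as any other probe.

**Remark 1.1.** For odd $p$ and the remaining prices we give two-sided bounds on $h$ and its slope at $0$, but not its exact value. The threshold $5$ is not claimed to be optimal.

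## 2. Search as a Two-Player Game

A *state* is a pair $(u,v)$ of non-negative numbers, and its *length* is $u+v$. It represents an interval of uncertainty $(z-u,z+v)$ whose best probe is $z$.

In a *move*, the searcher chooses $1\le q\le p$, an index $0\le i\le q$, and non-negative *gaps* $g_0,\dots,g_{q+1}$ such that

$$v=g_0+\dots+g_i,\qquad u=g_{i+1}+\dots+g_{q+1}.\tag{2.1}$$

The gaps are numbered **from right to left**. They are separated by $q+1$ inner points, namely $z$ and $q$ new probes. The move is a *left move* if $i=0$ and a *right move* if $i=q$.

The adversary then chooses an *outcome* $j\in\{0,\dots,q\}$. The state becomes $(g_{j+1},g_j)$, and the searcher is charged $1+\gamma j$. The searcher may stop once the length is at most $1$.

Let $V(L)$ be the infimum of the worst-case total charge when the searcher chooses an initial state of length $L$. Let $C(L)$ be the infimum of the worst-case cost of an algorithm that is told that $s<L$.

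**Proposition 2.1.** $V(L)-\gamma\le C(L)\le V(2L)+1+\gamma$.

**Proof.** A strategy with bounded charge is a finite tree. Take one for length $2L$ and halve all lengths. Working down from the root, perturb the states and gaps slightly so that all are positive and the final lengths remain at most $1$.

One preliminary probe creates the initial state. After each move, let $j$ be the number of inner points to the right of a best inner point. By unimodality these $j$ points are overshoots, the inner points to its left are not, and the new interval contains $s$. Hence a play with $m$ moves whose outcomes sum to $k$ uses

$$m+1\text{ rounds and at most }k+1\text{ overshoots}.\tag{2.2}$$

This proves the upper bound.

Conversely, take an algorithm. The adversary maintains an interval $(z-u,z+v)$ containing no earlier probe other than $z$, and a piecewise linear unimodal function with peak $z$. Initially $z=u=v=L/2$. Each round with new probes inside the interval defines a move.

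To realize the outcome in which the inner point $z'$ is best, the adversary keeps the values at $z$ and outside the interval. If $z'\ne z$, it gives $z'$ a value above $f(z)$. It then interpolates linearly between the two ends, $z$ and $z'$. The new function is unimodal and agrees with all earlier answers.

In the same way any point of the final interval can be made the maximizer, so the final length is at most $1$. Every point counted in the charges, except possibly $L/2$, is an overshoot for the final function. Q.E.D.

## 3. Structure of Unbounded Search

### 3.1. Scanning Mode

Probe $e^{j^2}$ for $j=1,2,\dots$, one point per round, until the value fails to increase. If $s\le n$, this takes $O(\sqrt{\ln n})$ rounds, makes at most two overshoots, and yields a bound $s<L\le n^{1+o(1)}$.

**Proposition 3.1.** The constant $h(\gamma)$ exists, and
$$h(\gamma)=\lim_{L\to\infty}\frac{C(L)}{\ln L}=\lim_{L\to\infty}\frac{V(L)}{\ln L}.$$

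**Proof.** The function $C$ is finite and non-decreasing. Running two rescaled searches in succession gives $C(L_1L_2)\le C(L_1)+C(L_2)$. So the first limit exists by Fekete's lemma, and the second equals it by Proposition 2.1. Every algorithm has worst-case cost at least $C(n)$ for $s\le n$. Scanning, followed by a nearly optimal search of $(0,L)$, attains the limit. Q.E.D.

### 3.2. Detecting Mode with Two Budgets

The function $h$ determines the whole trade-off between rounds and overshoots. The proof uses Blackwell's approachability argument [13].

**Proposition 3.2.** Let $\mu,\kappa\ge0$. An algorithm with $M(n)\le(\mu+o(1))\ln n$ and $K(n)\le(\kappa+o(1))\ln n$ exists if and only if

$$\mu+\gamma\kappa\ge h(\gamma)\quad\text{for all }\gamma\ge0.\tag{3.1}$$

**Proof.** Necessity follows from the definition of $h$. Assume (3.1) and fix $\varepsilon>0$.

A *stage* shortens the interval by the factor $e^B$. It is built as in Proposition 2.1 from a strategy within $1$ of optimal at some price $\gamma$. The vector $\xi=(m+1,k+1)$ of (2.2) is known to the algorithm after the stage. As $B\to\infty$,
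$$\xi_1+\gamma\xi_2\le(\mu+\gamma\kappa+o(1))B,\qquad \xi_2\le p\,\xi_1 .$$
In particular, $\Delta=\xi/B-(\mu+\varepsilon,\kappa+\varepsilon)$ stays bounded.

For every non-negative unit vector $d$ there is a price at which $d\cdot\Delta\le-\varepsilon/2$ in all plays, for all large $B$. Indeed, take $\gamma=d_2/d_1$ if $d_1>0$, and any $\gamma>2\mu/\varepsilon$ otherwise. Then $d'\cdot\Delta\le0$ for all $d'$ in a neighborhood of $d$ that does not depend on $B$. By compactness, one $B$ and finitely many prices serve all directions.

Run stages in succession. Let $z$ be the sum of the previous vectors $\Delta$, and $z^+$ its coordinatewise positive part. Choose the next stage so that $z^+\cdot\Delta\le0$. Then
$$|(z+\Delta)^+|^2\le|z^++\Delta|^2\le|z^+|^2+|\Delta|^2,$$
so $|z^+|=O(\sqrt t)$ after $t$ stages.

For large $L$, the $\lceil(\ln L)/B\rceil$ stages needed therefore use at most $(\mu+2\varepsilon)\ln L$ rounds and $(\kappa+2\varepsilon)\ln L$ overshoots. Since scanning supplies $L$, we may let $\varepsilon$ tend to $0$ slowly with $L$. Q.E.D.

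## 4. Scaled States: Basic Properties

**Definition 4.1.** For $x,y\in(0,1]$, the *scaled outcomes* of a move are
$$\sigma_j=(g_{j+1},g_j)/(xy^j),\qquad 0\le j\le q .$$
A finite set of states, not all zero, is *closed* if each member has a move whose scaled outcomes are all dominated, coordinatewise, by members.

**Proposition 4.1.** If $x<1$, $y=x^\gamma$ and a closed set exists, then $h(\gamma)\le1/\ln(1/x)$.

**Proof.** A dominated state can imitate a move by shrinking its gaps. So, starting from a multiple of a member with length $L$, the searcher keeps the length $O(Lx^c)$ after total charge $c$. Each move has bounded charge, so $V(L)\le\ln L/\ln(1/x)+O(1)$. Q.E.D.

**Definition 4.2.** In a *scaled tree* of depth $N$, every node carries a state. Every node of depth less than $N$ also carries a move, and its children are the scaled outcomes. The tree is *bounded* if all nodes other than the root have length at most $1$. Its *shape* records the pairs $(q,i)$ of all its moves.

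**Proposition 4.2.** Let $x<1$ and $y=x^\gamma$. If, for some $N$, the root of every bounded tree of depth $N$ has length at most $1$, then $h(\gamma)\ge1/\ln(1/x)$.

**Proof.** Take a strategy with initial length $L$ and worst-case charge $c^*$. Prolong every play by $N$ arbitrary moves, and put $D=c^*+N(1+\gamma p)$. Multiply each state reached at charge $c$ by $x^{D-c}$.

The children of each node are now its scaled outcomes. The original leaves and the added nodes have length at most $1$. By induction toward the root, so does every node. Hence $Lx^D\le1$. Q.E.D.

**Remark 4.1.** There are finitely many shapes of a given depth. The bounded trees of one shape, with $(x,y)$ ranging over a compact subset of $(0,1]^2$, form a compact set. Therefore, if at some $(x,y)$ all bounded trees of a shape have root length less than $1$, the same holds at all nearby $(x,y)$.

**Proposition 4.3.** $h(\gamma)\ge h_F(\gamma)$.

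**Proof.** Let $F(x,y)=1$ and $y=x^\gamma$. Put $U=y$ for even $p$ and $U=xyS$ for odd $p$. In both cases $U\le y$.

Scale a strategy as in the last proof, without prolonging it, with $D=c^*+O(1)$ so large that its leaves have length at most $U$. We show by induction toward the root that every node satisfies $u+v\le1$ and $u\le U$. This again gives $Lx^D\le1$.

The induction hypothesis says that

$$g_j+g_{j+1}\le xy^j,\qquad g_{j+1}\le xy^jU\tag{4.1}$$

for $0\le j\le q$. Set $g_j=0$ for $j>q+1$. Since $g_{q+1}\le xy^{q+1}$, (4.1) then holds for all $j\le p$. Now add the gaps in pairs, starting from $g_0$ for the length and from $g_1$ for $u$. For even $p$,
$$u+v\le x(S+y^{2r})=1,\qquad u\le xyS+xy^{2r}U=U.$$
For odd $p$,
$$u+v\le xS+xy^pU=1,\qquad u\le xyS=U.\quad\text{Q.E.D.}$$

## 5. Sequential Search: Single-Processor Case

In this section $p=1$, $y=x^\gamma$, $Y=xy$ and $x+Y^2=1$. A move $(g_2,g_1,g_0)$ has scaled outcomes $\sigma_1=(g_2,g_1)/Y$ and $\sigma_0=(g_1,g_0)/x$.

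### 5.1. Expensive Overshoots

**Proposition 5.1.** If $\gamma\ge1$, then $h(\gamma)=h_F(\gamma)$.

**Proof.** Here $Y\le x^2$. By Propositions 4.1 and 4.3, it suffices to find a closed set. Put $\delta=1-x^2=(1+x)Y^2$.

The gaps $(Y^2,xY^2,x^2)$ form a right move from $E=(Y^2,x)$ and a left move from $H=(\delta,x^2)$. The scaled outcomes are $E$ and $Z_0=(Y,xY)$. Define
$$Z_t=(u_t,v_t),\qquad v_t=Yx^{1-t},\qquad u_t=(1+x)Y-v_t,$$
and let $T$ be the first index with $u_T\le\delta$.

For $t<T$, make the left move $(Y\delta,\ u_t-Y\delta,\ v_t)$ from $Z_t$. Its outcome $\sigma_0$ is $Z_{t+1}$. Its outcome $\sigma_1$ is dominated by $H$, because $u_t\le Y$. Hence $\{E,H,Z_0,\dots,Z_{T-1}\}$ is closed provided $v_T\le x^2$, since then $H$ dominates $Z_T$.

The index $T$ is the first with $v_T\ge\theta:=(1+x)Y(1-Y)$.

*Case 1:* $Y\ge0.45$. Then $x\le0.7975$, so $\theta<Y=v_1$. Thus $v_T\le Y\le x^2$.

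*Case 2:* $Y<0.45$. Then $x>0.7975$, so $\theta\le1/2<x^3$. Thus $v_T\le\max(v_0,\theta/x)\le x^2$. Q.E.D.

### 5.2. Intermediate Prices

**Proposition 5.2.** If $0<\gamma<1$, then $h(\gamma)>h_F(\gamma)$.

**Proof.** Now $x^2<Y<x$. We show that every bounded tree of depth $4$ has root length less than $1$. By Remark 4.1, Proposition 4.2 then applies with a slightly larger $x$.

A node of depth at most $3$ has $u\le g_2+g_1\le Y$ and $v\le g_1+g_0\le x$. Hence the move at a node of depth at most $2$ satisfies

$$g_2\le Y^2,\qquad g_0\le x^2.\tag{5.1}$$

Suppose such a node has length at least $1=Y^2+x$. Then $g_2=Y^2$ and $g_1+g_0=x$. So $\sigma_0$ has length $1$, and $\sigma_1=(Y,g_1/Y)$. Since $\sigma_1$ has length at most $1$, we have $g_1\le Y(1-Y)<x(1-Y)$. The node therefore satisfies

$$u\ge Y^2,\qquad v\ge g_0>xY.\tag{5.2}$$

Assume that the root has length at least $1$. Applying (5.2) to its child $\sigma_0$ gives $g_1\ge xY^2$. Thus its child $\sigma_1$ is $(Y,v)$ with $v\ge xY$.

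By (5.1), this child makes a left move $(g_2',g_1',v)$, with $g_2'+g_1'=Y$. Its outcome $(g_2',g_1')/Y$ has length $1$, so $g_1'>xY^2$ by (5.2). Its other outcome, $(g_1',v)/x$, then has left coordinate greater than $Y^2$ and right coordinate at least $Y>x^2$. By (5.1), that node can make neither a right move nor a left move. This is a contradiction. Q.E.D.

## 6. Parallel Search

### 6.1. Even Number of Processors

**Proposition 6.1.** If $p=2r$, then $h(\gamma)=h_F(\gamma)$ for all $\gamma\ge0$.

**Proof.** We use close pairs of probes, as in [3,4], but space them geometrically. Let $F(x,y)=1$ and $y=x^\gamma$.

From $(0,1)$, make the right move with $g_{2i}=xy^{2i}$ and $g_{2i+1}=0$ for $0\le i\le r$. From $(y,0)$, make the left move with $g_{2i}=0$ and $g_{2i+1}=xy^{2i+1}$. Every scaled outcome is $(0,1)$ or $(y,0)$, so these two states form a closed set. Q.E.D.

### 6.2. Odd Number of Processors

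Let $p=2r-1\ge1$ and

$$G(x,y)=xS(y+xy^p).\tag{6.1}$$

Define $h_G$ from $G$ in the same way as $h_F$ from $F$.

**Proposition 6.2.** $h(\gamma)\le h_G(\gamma)$ for all $\gamma\ge0$.

**Proof.** Let $G(x,y)=1$, $y=x^\gamma$, $\alpha=xy^p$ and $\beta=(1-\alpha)/(1-x)$. Take
$$g_0=x\beta,\qquad g_{2i+1}=xy^{2i}\alpha,\qquad g_{2i+2}=xy^{2i+1}\quad(0\le i<r).$$
Then $g_1+\dots+g_{2r}=1$ and $g_{2r}=\alpha$. So these gaps form a left move from $(1,x\beta)$ and a right move from $(\alpha,\beta)$.

The scaled outcomes are $(\alpha,\beta)$ for $j=0$, $(\alpha,1/y)$ for the other even $j$, and $(1,\alpha/y)$ for odd $j$. Since $\alpha\le x$, the two states form a closed set if $y\beta\ge1$. This holds because
$$(1-x)(y\beta-1)=(1-y)\,[xS(1+y)-1]\ge(1-y)(G-1)=0.\quad\text{Q.E.D.}$$

At $\gamma=0$, both $F=1$ and $G=1$ read $rx(1+x)=1$. Hence $h(0)=h_F(0)=1/\ln\lambda$. The next two propositions are proved in the Appendix.

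**Proposition 6.3.** If $0\le\theta<\omega$, then $h(\gamma)\ge(1+\theta\gamma)/\ln\lambda$ for all sufficiently small $\gamma>0$.

**Proposition 6.4.** If $p\ge3$ and $\gamma\ge5$, then $h(\gamma)=h_F(\gamma)$.

## 7. Overshoots of a Fastest Search

Put $x_0=1/\lambda$. Let $P$ be $F$ or, for odd $p$, either $F$ or $G$. Write $P$ as a sum of monomials $x^ky^l$. The weights $x_0^k$ sum to $P(x_0,1)=1$. Let $\bar k$ and $\bar l$ be the weighted means of the exponents, and put $\omega_P=\bar l/\bar k$.

**Proposition 7.1.** $h_P(\gamma)\le(1+\omega_P\gamma)/\ln\lambda$ for all $\gamma\ge0$. The difference between the two sides is $O(\gamma^2)$ as $\gamma\to0$.

**Proof.** By the weighted inequality of arithmetic and geometric means,

$$P(x,y)\ge(x/x_0)^{\bar k}y^{\bar l},\tag{7.1}$$

and the two sides agree to first order at $(x_0,1)$. At the root of $P(x,x^\gamma)=1$ this gives $x^{1+\omega_P\gamma}\le x_0$. Equality holds up to $O(\gamma^2)$, since $x=x_0+O(\gamma)$ by the implicit function theorem. Q.E.D.

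For even $p$ we have $\omega_F=r=\omega$. For odd $p$, put $\eta=rx_0^2=1/(\lambda+1)$, so that $rx_0=1-\eta$. Then

$$\omega_G=\frac{r+(2r-2)\eta}{1+\eta}=\omega,\qquad \omega_F=\frac{r-1+2r\eta}{1+\eta}<\omega,\tag{7.2}$$

where the inequality follows from $\eta<1/2$.

**Proof of Theorem 1.1.** By Propositions 6.1–6.3 and 7.1, for every $p$,
$$h(\gamma)\le\frac{1+\omega\gamma}{\ln\lambda}\quad(\gamma\ge0),\qquad \lim_{\gamma\downarrow0}\frac{h(\gamma)-1/\ln\lambda}{\gamma}=\frac\omega{\ln\lambda}.$$
The inequality and Proposition 3.2 give the required algorithm. Conversely, every fastest algorithm satisfies
$$\liminf_{n\to\infty}\frac{K(n)}{\ln n}\ge\frac{h(\gamma)-1/\ln\lambda}\gamma$$
for each $\gamma>0$. Let $\gamma\to0$. Q.E.D.

**Proof of Theorem 1.2.** The lower bound is Proposition 4.3, and equality at $\gamma=0$ was shown in Section 6. Part 1 is Proposition 6.1. Part 2 follows from Propositions 5.1 and 5.2. Part 3 follows from Propositions 6.3, 6.4 and 7.1, together with (7.2). Q.E.D.

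## 8. Speed-up of Parallelization

When overshoots are free, the speed-up $h_1/h_p$ is $\Theta(\log p)$, as in [1]. Any fixed positive price makes it bounded.

**Proposition 8.1.** If $\gamma>0$, then $h_p(\gamma)$ decreases to $1/\ln(1/x)$ as $p\to\infty$, where $x+x^{2\gamma}=1$.

**Proof.** By definition, $h_p$ is non-increasing in $p$. For even $p$ it equals $h_F$, and $F$ increases to $x/(1-y^2)$. Q.E.D.

**Example 8.1.** For $\gamma=1$ we have $h_1\approx3.103$ and $\lim h_p\approx2.078$. No number of processors gives a speed-up of $1.5$.

## Appendix

### A1. Proof of Proposition 6.3

Let $x_0$ and $\eta$ be as in Section 7, so that $rx_0+\eta=1$ and $x_0-\eta=x_0\eta$. We consider bounded trees of depth $N+2$, with $N$ to be chosen.

In such a tree, two adjacent gaps sum to at most $x$, and each coordinate of a state consists of at most $2r$ consecutive gaps. Hence

$$u,v\le rx\quad\text{at all nodes of depth at most }N+1.\tag{A.1}$$

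Call a shape *regular* if every node of depth at most $N$ has $q=p$ and, unless it is the root, makes a right move when it is an even outcome and a left move when it is an odd outcome.

*Step 1: at $(x,y)=(x_0,1)$, root length at least $1$ forces a regular shape.*

Take a node of depth at most $N$ and length at least $1$. If $q<p$, it has at most $2r$ gaps and length at most $rx_0<1$. So $q=p$. By (A.1) for its children, each gap is at most $\eta$.

Deleting any even-numbered gap leaves $r$ adjacent pairs. Hence the length is at most $\eta+rx_0=1$, and equality holds throughout. Thus every even gap equals $\eta$, every odd gap equals $x_0\eta$, and every child has length $1$. By induction, this describes all nodes of depth at most $N$.

The even outcomes are $(\eta,1-\eta)$ and the odd outcomes are $(1-\eta,\eta)$. Since the two extreme gaps equal $\eta$ and all gaps are positive, the former must make right moves and the latter left moves.

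*Step 2: a bound for regular shapes.*

Put $x=x_0^{1/(1+\theta\gamma)}$ and $y=x^\gamma$. In a bounded tree of regular shape, let $a_d$ and $b_d$ be the largest left coordinates of the even and of the odd outcomes at depth $d$. A right move has $u=g_{p+1}$, and a left move has $u=g_1+\dots+g_{p+1}$. So for $1\le d<N$,
$$\binom{a_d}{b_d}\le Q\binom{a_{d+1}}{b_{d+1}},\qquad Q=\begin{pmatrix}0&xy^p\\ xS&xyS\end{pmatrix}.$$
By (A.1) and regularity, $(a_N,b_N)\le(rx^2,rx)=(\eta,1-\eta)+O(\gamma)$.

The first-order agreement in (7.1), with (7.2), gives
$$G(x,y)=x^{\bar k(\omega-\theta)\gamma}+O(\gamma^2)\le1-2c\gamma$$
for some $c>0$ and all small $\gamma>0$. The Perron root $\rho$ of $Q$ satisfies $\rho^2=xyS\rho+x^2y^pS$. Hence $\rho<1$ and $\rho^2\le G$, so $\rho\le1-c\gamma$.

At $\gamma=0$ this root is simple, with eigenvector $(\eta,1-\eta)$. So for small $\gamma$ it has an eigenvector $(\eta,1-\eta)+O(\gamma)$. Consequently
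$$(a_1,b_1)\le(1+O(\gamma))(1-c\gamma)^{N-1}(\eta,1-\eta),$$
with constants independent of $N$.

The root has length
$$(g_0+g_1)+g_2+\dots+g_{p+1}\le x+x(S-1)a_1+xySb_1 .$$
Since $x_0(r-1)\eta+x_0r(1-\eta)=1-x_0$, this is at most
$$x+(1-x)(1+c'\gamma)(1-c\gamma)^{N-1},$$
where $c'>0$ does not depend on $N$. Fix $N\ge1+c'/c$. Then the root length is at most $1$ for all small $\gamma$.

*Step 3: conclusion.*

For this $N$ and all small $\gamma$, Step 1 and Remark 4.1 show that bounded trees of irregular shape have root length less than $1$. Proposition 4.2 now gives $h(\gamma)\ge1/\ln(1/x)=(1+\theta\gamma)/\ln\lambda$. Q.E.D.

### A2. Proof of Proposition 6.4

Let $r\ge2$, $F(x,y)=1$ and $y=x^\gamma\le x^5$. We construct a closed set. Put
$$w=xS,\qquad a=1-w=xy^{2r}w,\qquad b=1-x.$$
From $S\ge1+y^2$ and $1=w+a\le x/(1-y^2)$ we obtain

$$xy^2\le w-x\le b\le y^2,\qquad a\le xy^4\le xb.\tag{A.2}$$

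Also $y\le0.42$. Otherwise $x>0.84$, and $1=w+a\ge x(1+y^2+xy^4)>1$. It follows that

$$y(2-y)\le0.67\le(1-y^2)^2\le x^2.\tag{A.3}$$

The gaps $g_{2i}=xy^{2i}w$ $(0\le i\le r)$ and $g_{2i+1}=xy^{2i}a$ $(0\le i<r)$ sum to $1$, with $g_{2r}=a$ and $g_0+g_1=x$. So they form a move from $(a,w)$ and also a move from $(b,x)$. The scaled outcomes are $(a,w)$ and $Z=(yw,a/y)$.

Put $c=y(w-x+xb)$, so that $c\le2yb\le b$. From any state with $c\le u\le yw$, make the left move
$$g_0=v,\quad g_1=u-c,\quad g_{2i}=xy^{2i-1}b\ \ (1\le i\le r),\quad g_{2i+1}=x^2y^{2i+1}\ \ (1\le i<r).$$
Since $g_1\le x^2y$, its odd outcomes are dominated by $(b,x)$. Its even outcomes with $j\ge2$ equal $W=(xy,b/y)$. Its outcome $0$ is $\tau(u,v)=(u-c,v)/x$.

This move applies to $Z$, and $\tau Z=(xy,a/(xy))$ is dominated by $W$, by (A.2). It remains to follow the states $(u_t,v_t)=\tau^tW$. We have
$$u_0-u_1=y(w-x)/x\ge y^3,\qquad v_1-v_0=b^2/(xy)\le y^3/x .$$
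Both differences are multiplied by $1/x$ at each step. Hence there is a first index $T$ with $u_T\le b$, and the move is available for all $t<T$. For these $t$, (A.2) and (A.3) give
$$v_t\le v_0+\frac{u_0-u_t}{x}\le y+\frac{xy-xy^2}{x}=y(2-y)\le x^2 .$$
Thus $v_T\le x$; if $T=0$, this follows from $v_0\le y$. So $(b,x)$ dominates $\tau^TW$, and the states $(a,w)$, $(b,x)$, $Z$ and $\tau^tW$ $(t<T)$ form a closed set. Propositions 4.1 and 4.3 complete the proof. Q.E.D.
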